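# The Sharp Risk of Sparse High-Dimensional Isotonic Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least squares estimator of Gamarnik and Gaudio for a coordinate-wise monotone function that depends on $s$ unknown coordinates out of $d$. They proved consistency when the sample size satisfies $n=e^{\omega(s^2)}$ and $n=\omega(s\log d)$. We show that, for all $n$ and all $3\le s\le d$, its worst-case squared error is $\min\{1,\sqrt s\,n^{-1/s}+n^{-1}\log\binom ds\}$ up to universal constants. Uniform consistency therefore holds exactly when $\log n=\frac12s\log s+\omega(s)$ and $\log\binom ds=o(n)$. We also find the leading constant as $s$ grows: if $n=(\lambda s)^{s/2}$ and $\log d\le\sqrt n$, the worst-case risk tends to $2\Phi(\sqrt{\pi/(2e\lambda)})-1$. A polynomial-time two-stage estimator satisfies a bound with the same leading term, without any assumption on signal strength.

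## 1 Introduction

For $x,y\in\mathbb R^d$ and $B\subseteq[d]$, write $x\preceq_By$ when $x_k\le y_k$ for every $k\in B$. The subscript is dropped when all coordinates are compared. A function $f$ is *$s$-sparse coordinate-wise monotone* if it is nondecreasing for $\preceq_A$, where $A$ is some set of $s$ *active coordinates*. Sparse isotonic regression, introduced by Gamarnik and Gaudio [11], asks for an estimate of $f$ from independent samples $(X_1,Y_1),\dots,(X_n,Y_n)$, given $s$ but not $A$.

They consider two models, in both of which $X$ is uniform on $[0,1]^d$. The Noisy Output Model has $Y=f(X)+W\in[0,1]$, with centered noise $W$. The Noisy Input Model has $Y=f(X+W)$, with $f$ binary. Their main theorem concerns the first model and the estimator $\hat f_n$ that minimizes squared error jointly over the support and the function values. It states that

$$\mathbb P\big(\|\hat f_n-f\|_2\ge\epsilon\big)\le6\binom ds\exp\Big\{\Big(\Big\lceil\frac{2^{11}}{\epsilon^2}\Big\rceil-1\Big)(2^s+2\log2-1)\,n^{\frac{s-1}s}-\frac{3\epsilon^3n}{41\cdot2^{10}}\Big\}.$$

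This bounds the squared error by a multiple of

$$\big(2^sn^{-1/s}\big)^{2/5}+\Big(\frac1n\log\binom ds\Big)^{2/3},\tag{1}$$

and gives consistency when $n=e^{\omega(s^2)}$ and $n=\omega(s\log d)$.

More is known when $d=s$ is fixed. Han, Wang, Chatterjee and Samworth [15] proved that least squares has risk $n^{-1/s}$ up to logarithms. Han [14, Theorem 3.6] obtained $C_sn^{-1/s}\log n$ for $s\ge3$, and noted that the logarithm can be removed for bounded noise. The constant $C_s$ is unspecified, so these results do not say how fast the sparsity may grow.

We determine the dependence on all three parameters. Let $\Phi$ be the standard normal distribution function, and put

$$r=\sqrt s\,n^{-1/s},\qquad\theta=\sqrt{2\pi/e}\;r,\qquad w=2\Phi(\theta/2)-1.\tag{2}$$

Then $w$ is within universal constant factors of $\min\{1,r\}$, and $w\sim r/\sqrt e$ as $r\to0$. For the same estimator, we replace (1) by $w+n^{-1}\log\binom ds$ and show that neither term can be improved. When $s\to\infty$ and the second term is negligible, the worst-case risk is $(1+o(1))w$. We also give a polynomial-time variant, and extend the range of consistency in the Noisy Input Model.

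Several other lines of work are related. Gao and Wellner [12] bounded the entropy of monotone functions in fixed dimension. Deng and Zhang [8] studied block estimators, including adaptation to inactive variables on lattices of fixed dimension. Biau [2, 3] treats monotone regression on $\{0,1\}^d$ under an influence budget, and covers unknown supports in [3]. Kunsch [16], building on Bshouty and Tamon [7], showed that a wavelet method reaches any fixed accuracy from $\exp(O(\sqrt s\log^{3/2}s))$ noiseless samples. Our lower bound $w$ is thus a property of the estimator of [11], and we do not claim it for all estimators. Its proof uses a thin slab, as in Brightwell's lower bound on the width of random orders [6]. The Gaussian coordinates that we use, and the hyperplane at the center of the slab, appear in the work of Elvey Price and Park [9] on random antichains. Other borrowed ideas are credited where they are used.

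Section 2 describes the algorithms. Sections 3 and 4 state the results for the two models. The proofs are in the appendices. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

## 2 Algorithms for sparse isotonic regression

For $B\subseteq[d]$ with $|B|=s$, let $F^B$ be the solution of the convex quadratic program

$$\min_{F\in[0,1]^n}\ \sum_{i=1}^n(Y_i-F_i)^2\qquad\text{s.t.}\quad F_i\le F_j\ \text{ whenever }X_i\preceq_BX_j.\tag{3}$$

Extend it by the "min" interpolation rule of [11], applied in the coordinates $B$. This gives the smallest monotone extension,

$$\hat f_B(x)=\max\{F^B_i:X_i\preceq_Bx\},\qquad\max\emptyset=0.$$

Our results also hold for the largest extension (the "max" rule), by the reflection $(x,y)\mapsto(\mathbf 1-x,1-y)$. Any other monotone extension lies between the two, so its squared error is at most the sum of theirs.

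### 2.1 The Simultaneous Algorithm

The simultaneous algorithm of [11], called IPIR there, chooses a set $\hat A$ for which the optimal value of (3) is smallest. It returns $\hat f_n=\hat f_{\hat A}$. We call any such $\hat A$ an *optimal support*.

### 2.2 A Two-Stage Algorithm

The two-stage method of [11] selects coordinates by linear programming. We use marginal screening instead, in the spirit of [10] and [2].

1. Compute $\hat c_k=\frac1n\sum_iY_i(X_{i,k}-\frac12)$ for each $k\in[d]$. Let $\tilde A$ index the $s$ largest values.
2. Return $\tilde f_n=\hat f_{\tilde A}$.

Both steps use the same sample, and the running time is polynomial in $n$ and $d$.

## 3 Results on the Noisy Output Model

In this section $X$ is uniform on $[0,1]^d$, $Y\in[0,1]$, and $\mathbb E[Y\mid X]=f(X)$ for an $s$-sparse coordinate-wise monotone $f:[0,1]^d\to[0,1]$. Unlike [11], we allow the noise to depend on $X$. The lower bounds use noiseless data, so they hold in the original model too. The norm $\|\cdot\|_2$ is that of $L_2([0,1]^d)$.

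### 3.1 Statistical consistency

**Theorem 1.** *Let $3\le s\le d$, $n\ge1$, $\eta\in(0,1]$ and $u\ge1$. With probability at least $1-e^{-u}$, every output of the simultaneous algorithm satisfies*

$$\|\hat f_n-f\|_2^2\le\big(1+\eta+Cs^{-1/3}\big)\,w+\frac{C\big(\log\binom ds+u\big)}{\eta n}.$$

*For $s\in\{1,2\}$, the same holds with the first term replaced by $Cn^{-1/2}\log(en)$.*

For $s\ge3$, both terms are needed.

**Theorem 2.** *Let $3\le s\le d$ and $n\ge1$.*

*(a) There is a binary $s$-sparse coordinate-wise monotone $f$, with active set $A$, such that for noiseless data*

$$\mathbb E\|\hat f_A-f\|_2^2\ge\max\{c,\,1-Cs^{-1/3}\}\,w.$$

*The set $A$ is always an optimal support. It is the only one with probability at least $1-2\binom ds\exp(-c^sn)$.*

*(b) If $d\ge64s$, every estimator has worst-case expected squared error at least $c\min\{1,n^{-1}\log\binom ds\}$, even for noiseless data.*

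Let $R(n,s,d)$ be the supremum of $\mathbb E\|\hat f_n-f\|_2^2$ over the model, with ties between optimal supports resolved in the least favorable way. The loss is bounded, so $R\to0$ is equivalent to consistency uniformly over the model.

**Corollary 1.** *For $3\le s\le d$ and $n\ge1$, the risk $R(n,s,d)$ is within universal constant factors of*

$$\min\Big\{1,\ \sqrt s\,n^{-1/s}+\frac1n\log\binom ds\Big\}.$$

*Hence $R\to0$ if and only if $n^{1/s}/\sqrt s\to\infty$ and $\log\binom ds=o(n)$.*

The sparsity can therefore be of order $\log n/\log\log n$, compared with $o(\sqrt{\log n})$ in [11]. The next corollary describes the transition.

**Corollary 2.** *If $n,s\to\infty$ and $\log\binom ds=o(nw)$, then $R(n,s,d)=(1+o(1))\,w$. In particular, fix $\lambda>0$, let $n=\lceil(\lambda s)^{s/2}\rceil$, and suppose that $\log d\le\sqrt n$. Then, under any rule for breaking ties, the worst-case risk tends to*

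$$2\Phi\Big(\sqrt{\frac{\pi}{2e\lambda}}\Big)-1\qquad\text{as }s\to\infty.$$

### 3.2 Support selection

The two-stage guarantee in [11] goes through exact recovery of $A$, and assumes that each active coordinate has an effect of constant size. For estimation this assumption can be dropped, because a coordinate that screening misses contributes little to $f$.

**Theorem 3.** *Let $3\le s\le d$ and $u\ge1$. With probability at least $1-e^{-u}$,*

$$\|\tilde f_n-f\|_2^2\le\big(1+Cs^{-1/3}\big)\,w+Cs\sqrt{\frac{\log d+u}n}.$$

Thus $\tilde f_n$ is consistent when $n^{1/s}/\sqrt s\to\infty$ and $s^2\log d=o(n)$. Its risk is $O(\sqrt s\,n^{-1/s})$ whenever $\log d\le n^{1-2/s}/s$.

## 4 Results on the Noisy Input Model

Now let $Y=f(X+W)$, where $f:\mathbb R^d\to\{0,1\}$ is $s$-sparse coordinate-wise monotone. The simultaneous algorithm is run with $F\in\{0,1\}^n$. Write $q(g)=\mathbb P(g(X)\ne Y)$.

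**Theorem 4.** *Let $3\le s\le d$ and $u\ge1$. For any law of $W$, with probability at least $1-e^{-u}$,*

$$q(\hat f_n)-q(f)\le C\sqrt s\,n^{-1/s}+C\sqrt{\frac{\log\binom ds+u}n}.$$

Suppose, as in [11], that for each $\delta>0$ the difference $q(g)-q(f)$ stays bounded away from zero over binary $s$-sparse monotone $g$ with $\|g-f\|_2^2>\delta$. Theorem 4 then gives consistency under the two conditions of Corollary 1. For this algorithm, [11] required either constant $s$, or $d=s$ and $n=e^{\omega(s^2)}$.

## 5 Conclusion

For $s\ge3$ we have found the worst-case risk of sparse isotonic least squares up to universal constants, and its leading constant as $s\to\infty$. The error term $Cs^{-1/3}$ has not been optimized. We do not know whether a polynomial-time method can reduce the second term of Theorem 3 to $n^{-1}\log\binom ds$.

## A Proofs for the Noisy Output Model

Five lemmas lead to Theorem 1. The first three give the order of the risk, and the last two give its constant. As in [14], monotone functions are handled through their level sets.

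Until the proof of Theorem 1, fix $B$ with $|B|=s$, and let $f(X)=\mathbb E[Y\mid X]$ be arbitrary. Put $Z=(\Phi^{-1}(X_k))_{k\in B}$. This change of variables preserves the order. Let $\gamma_v=N(0,vI_s)$, so that $Z$ has law $\gamma=\gamma_1$, with density $\varphi$. Write $P$ and $P_n$ for the population and empirical measures. Sets and functions on $\mathbb R^s$ are evaluated at $Z$. For $g:\mathbb R^s\to[0,1]$, let $\ell_g=(Y-g(Z))^2-(Y-f(X))^2$. Then

$$|\ell_g|\le1,\qquad P\ell_g=\|g-f\|_2^2,\qquad P\ell_g^2\le4P\ell_g.$$

Let $O(a)=\{z\in\mathbb R^s:z\succeq a\}$ be the orthant with *corner* $a\in\mathbb R^s$. Let $\mathcal U$ be the class of finite unions of orthants, including $\emptyset$. Its members are upper sets, meaning that they are closed under increasing any coordinate. The level sets $\{\hat f_B>t\}$, $0\le t\le1$, belong to $\mathcal U$. For a class of sets $\mathcal C$ and independent uniform signs $\varepsilon_i$, define

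$$\operatorname{Rad}(\mathcal C)=\mathbb E\sup_{S\in\mathcal C}\Big|\frac1n\sum_i\varepsilon_i1_S(Z_i)\Big|.$$

All suprema below reduce to countable ones, by using rational corners and weights. Besides symmetrization and contraction [4, Chapter 11], we use two standard facts.

**(F1)** Suppose $\mathcal C$ consists of at most $e^H$ sets, $H\ge1$, each of probability at most $\tau$. By Bernstein's inequality, $\operatorname{Rad}(\mathcal C)\le C(\sqrt{\tau H/n}+H/n)$. Also, $\max_SP_n(S)\le2\tau+C(H+u)/n$ with probability at least $1-e^{-u}$.

**(F2)** Let $\Delta=\sup_\psi(P_n-P)\psi$ over a class with $|\psi|\le1$ and $P\psi^2\le\tau$. By Bousquet's form of Talagrand's inequality [5], for $\eta\in(0,1]$ and $u>0$, with probability at least $1-e^{-u}$,

$$\Delta\le(1+\eta)\mathbb E\Delta+\sqrt{2\tau u/n}+Cu/(\eta n).$$

### A.1 The order of the risk

The proof in [11] counts border cells in a uniform grid. On a grid with $m$ intervals per axis, these cells can have total measure of order $s/m$. Refining the grid near the faces of the cube reduces this to $\sqrt s/m$.

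Let $\sigma(z)=1/(1+e^{-z})$. Cut $\mathbb R$ at the points $\sigma^{-1}(j/m)$, $1\le j<m$, and assign each cut point to the interval on its right. Products of these intervals are called *cells*. For $U\in\mathcal U$, let $U_m^-$ be the union of the cells contained in $U$, and $U_m^+$ the union of the cells that meet $U$. Set $D_m(U)=U_m^+\setminus U_m^-$.

**Lemma 1.** *Let $s\ge2$ and $m\ge1$.*

*(a) $\gamma_v(D_m(U))\le C\sqrt s/m$ for all $U\in\mathcal U$ and $1\le v\le2$.*

*(b) The pair $(U_m^-,U_m^+)$ takes at most $16^{m^{s-1}}$ values, and $D_m(U)$ has at most $sm^{s-1}$ cells.*

*Proof.* (a) Apply $\sigma$ to each coordinate, and let $\bar U=\sigma(U)+[0,\infty)^s$. If $z\in D_m(U)$, then $\sigma(z)+\mathbf 1/m\in\bar U$ and $\sigma(z)-\mathbf 1/m\notin\bar U$. Since $\bar U$ is an upper set, for $G\sim\gamma_v$ we get

$$\gamma_v(D_m(U))\le\mathrm{TV}\big(\sigma(G)+\mathbf 1/m,\ \sigma(G)-\mathbf 1/m\big).$$

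Let $\rho$ be the density of $\sigma(G_1)$, extended by zero to $\mathbb R$. It is continuous, and smooth on $(0,1)$. Since $1/\sigma'(z)=2+2\cosh z$,

$$\|(\sqrt\rho)'\|_{L_2}^2=\tfrac14\,\mathbb E\big[(\tanh(G_1/2)-G_1/v)^2(2+2\cosh G_1)^2\big]\le C.$$

Total variation is at most the $L_2$ distance between the square roots of the densities. The square of that distance is subadditive over products. The total variation above is therefore at most $\sqrt s\,(2/m)\|(\sqrt\rho)'\|_{L_2}$.

(b) These counts are the ones used in [17, 11]. Each of $U_m^\pm$ corresponds to an upper set of $[m]^s$. Such a set is determined by $m^{s-2}$ planar sections, each with $\binom{2m}m\le4^m$ possibilities. If the cell with index $j\in[m]^s$ meets $U$, then the cells with indices $j+\mathbf 1,j+2\cdot\mathbf 1,\dots$ lie in $U$. So each of the $m^s-(m-1)^s\le sm^{s-1}$ diagonals contains at most one cell of $D_m(U)$. ∎

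From now on, when $n\ge2^s$, let $m$ be the power of two in $(n^{1/s}/4,\,n^{1/s}/2]$. Abbreviate $U^\pm=U_m^\pm$ and $D(U)=D_m(U)$. For $s\ge2$ and $1\le v\le2$,

$$\gamma_v(D(U))\le Cr,\qquad m^{s-1}\le4\cdot2^{-s}nr,\qquad n^{-1/2}\le2\cdot2^{-s/2}r.\tag{4}$$

**Lemma 2.** *If $s\ge3$, then $\operatorname{Rad}(\mathcal U)\le Cr$. If also $n\ge2^s$, then $\operatorname{Rad}(\{U^-:U\in\mathcal U\})\le C2^{-s/2}r$. If $s\le2$, then $\operatorname{Rad}(\mathcal U)\le Cn^{-1/2}\log(en)$.*

*Proof.* The bounds on $\operatorname{Rad}(\mathcal U)$ are trivial if $n<2^s$, so assume $n\ge2^s$. First let $s\ge3$. Since $U_1^-=\emptyset$, the set $U^-$ is the disjoint union of the sets $U_k^-\setminus U_{k/2}^-$ for $k=2,4,\dots,m$. The set with index $k$ lies in $D_{k/2}(U)$ and is determined by $U_k^-$. Lemma 1 and (F1) give

$$\operatorname{Rad}(\{U^-\})\le C\sum_{k=2,4,\dots,m}\Big(s^{1/4}\sqrt{k^{s-2}/n}+k^{s-1}/n\Big).$$

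Successive terms grow by a factor of at least $\sqrt2$, and $m^s/n\le2^{-s}$. So the sum is at most $Cs^{1/4}2^{-s/2}/m\le C2^{-s/2}r$. Since $U\setminus U^-\subseteq D(U)$, (F1) and (4) give

$$\operatorname{Rad}(\mathcal U)\le\operatorname{Rad}(\{U^-\})+\mathbb E\max_UP_n(D(U))\le Cr.$$

For $s=2$, the same sum has $O(\log n)$ terms, each $O(n^{-1/2})$. For $s=1$, the sets are half-lines, and Doob's maximal inequality gives $Cn^{-1/2}$. ∎

The next lemma is a standard localization argument; compare [1].

**Lemma 3.** *Let $\mathcal C\subseteq\mathcal U$, $\eta\in(0,1]$ and $u>0$. With probability at least $1-e^{-u}$, every convex combination $g$ of indicators of sets in $\mathcal C$ satisfies*

$$(1-\eta)P\ell_g\le P_n\ell_g+C\Big(\operatorname{Rad}(\mathcal C)+n^{-1/2}+\frac u{\eta n}\Big).$$

*Proof.* The map $t\mapsto(Y-t)^2-Y^2$ is $2$-Lipschitz on $[0,1]$ and vanishes at $0$. The remaining part of $\ell_g$ is bounded and does not depend on $g$. Symmetrization, contraction and convexity therefore give

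$$\beta:=\mathbb E\sup_g|(P_n-P)\ell_g|\le C\big(\operatorname{Rad}(\mathcal C)+n^{-1/2}\big).$$

For $a>0$, put $\psi_g=-a\ell_g/(a+P\ell_g)$. Then $|\psi_g|\le1$ and $P\psi_g^2\le a$. By (F2), with probability at least $1-e^{-u}$,

$$\sup_g(P_n-P)\psi_g\le2\beta+\sqrt{2au/n}+Cu/n.$$

The right side is at most $\eta a$ if $a$ is a large enough constant times $\beta/\eta+u/(\eta^2n)$. Then $(P-P_n)\ell_g\le\eta(a+P\ell_g)$ for every $g$. ∎

The function $\hat f_B$ is a convex combination of the indicators of its level sets. Take $\mathcal C=\mathcal U$ and $\eta=1/2$. For $s\ge3$, with probability at least $1-e^{-u}$,

$$P_n\ell_{\hat f_B}\le0\quad\Longrightarrow\quad\|\hat f_B-f\|_2^2\le C(r+u/n).\tag{5}$$

For $s\le2$, (5) holds with $n^{-1/2}\log(en)$ in place of $r$.

### A.2 The leading constant

In Lemmas 4 and 5 we assume that

$$s\ge s_0\qquad\text{and}\qquad r\le\log s,\tag{6}$$

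where $s_0$ is a sufficiently large universal constant. Then $n^{1/s}\ge\sqrt s/\log s\ge2$, so (4) applies. Also $r\le Cw\log s$. Put $\alpha=s^{-1/3}$ and $b=\log s$.

**Lemma 4.** *Under (6), $\ \mathbb E\sup_{U\in\mathcal U}(P_n-P)(U)\le(1+C\alpha)w$.*

*Proof.* We move each sample point upward by a random amount, which can only increase the mass of an upper set. The amount is just large enough to make the smoothed empirical measure close to its mean. That step is a form of Wyner's soft covering argument [18].

Let $h=e^{2\alpha}\theta/\sqrt s$, so that $h\le C(\log s)/\sqrt s$. Let $\xi$, independent of $Z$, have density $\kappa$ proportional to $\exp(-\sum_jt_j/h)$ on $[0,hb]^s$. For $U\in\mathcal U$, the function $K_U(z)=\mathbb P(z+\xi\in U)$ satisfies $K_U\ge1_U$.

Fix one possible border $D=D(U_0)$, and let $\Delta_D=\sup_{U\in\mathcal U}(P_n-P)(U\cap D)$. Since

$$(P_n-P)(U\cap D)\le P(K_U-1_U)+(P_n-P)(1_DK_U),$$

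we have

$$\Delta_D\le\mathrm{TV}(Z+\xi,Z)+\int\big|(P_n-P)\big(1_D\,\kappa(y-\cdot)\big)\big|\,dy.\tag{7}$$

*Step 1: the total variation term.* Let $\mu=\mathbb E\xi_1\le h$. By concavity of $\Phi$ on $[0,\infty)$,

$$\mathrm{TV}(Z+\mu\mathbf 1,Z)=2\Phi(\mu\sqrt s/2)-1\le e^{2\alpha}w.$$

Let $\zeta,\zeta'$ be independent copies of $\xi_1-\mu$. They are centered, with $|\zeta|\le hb\le1$ and $\mathbb E\zeta^2\le2h^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\chi^2(Z+\xi-\mu\mathbf 1\,\|\,Z)=\big(\mathbb Ee^{\zeta\zeta'}\big)^s-1\le(1+4h^4)^s-1\le Csh^4.$$

Total variation is at most $\sqrt{\chi^2}$. Hence $\mathrm{TV}(Z+\xi,Z)\le e^{2\alpha}w+Cr^2/\sqrt s\le(1+C\alpha)w$.

*Step 2: the integral.* Let $p=1/(1-\alpha)\in(1,2]$. For any bounded $\psi$, symmetrization, the inequality $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_p}$ and Jensen's inequality give

$$\mathbb E|(P_n-P)\psi|\le\frac2n\,\mathbb E\Big(\sum_i\psi(Z_i)^2\Big)^{1/2}\le2n^{-\alpha}\big(P|\psi|^p\big)^{1/p}.$$

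Take $\psi=1_D\,\kappa(y-\cdot)$. Let $\tilde\xi$ have density proportional to $\kappa^p$. Its coordinates are independent and lie in $[0,hb]$. With $y'=y-\mathbb E\tilde\xi$, Hoeffding's lemma gives

$$\frac{P\psi^p}{\|\kappa\|_p^p}\le\mathbb E\varphi(y-\tilde\xi)\le\varphi(y')\,\mathbb Ee^{\langle y',\tilde\xi-\mathbb E\tilde\xi\rangle}\le\varphi(y')\,e^{h^2b^2|y'|^2/8}.$$

Define $v\in[1,2]$ by $1/v=(1-\alpha)(1-h^2b^2/4)$. The last expression, raised to the power $1/p$, equals $((2\pi)^\alpha v)^{s/2}$ times the density of $\gamma_v$ at $y'$.

The function $\psi$ vanishes unless $y\in D+[0,hb]^s$. In that case $y'$ lies in $(U_0^+-hb\mathbf 1)\setminus(U_0^-+hb\mathbf 1)$. A translation by $hb\mathbf 1$ changes $\gamma_v$ by at most $hb\sqrt s$ in total variation. By (4), this set has $\gamma_v$-measure at most $Crb$. Direct integration also gives

$$\|\kappa\|_p\le\Big[\frac{h^{-\alpha}(1-\alpha)^{1-\alpha}}{1-1/s}\Big]^s\le4\big[h^{-\alpha}(1-\alpha)^{1-\alpha}\big]^s.$$

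The expectation of the integral in (7) is therefore at most

$$Crb\,\Big[\Big(\frac{\sqrt{2\pi}\,n^{-1/s}}h\Big)^\alpha(1-\alpha)^{1/2-\alpha}\Big]^s\,(1-h^2b^2/4)^{-s/2}.$$

By (2), $\sqrt{2\pi}\,n^{-1/s}/h=e^{1/2-2\alpha}$. Also $(1-\alpha)^{1/2-\alpha}\le e^{-\alpha/2+\alpha^2}$. So the square bracket is at most $e^{-\alpha^2}$, and the whole expression is at most

$$Crb\exp(-s^{1/3}+C\log^4s)\le Cr/s.$$

Together with Step 1, this gives $\mathbb E\Delta_D\le(1+C\alpha)w$.

*Step 3: all borders at once.* There are at most $e^H$ borders, where $H=m^{s-1}\log16$. Apply (F2) to each $\Delta_D$ with $\eta=1/s$ and $\tau=Cr$. A union bound and integration of the tail give

$$\mathbb E\max_D\Delta_D\le(1+1/s)(1+C\alpha)w+C\sqrt{rH/n}+CsH/n.$$

By (4), the last two terms are at most $Cr/s$. Each $U$ is the disjoint union of $U^-$ and $U\cap D(U)$. By Lemma 2 and symmetrization, the sets $U^-$ contribute at most a further $Cr/s$. Since $r/s\le C\alpha w$, the lemma follows. ∎

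Next we show that a union of not too many orthants is nearly filled by a set from a class of much smaller complexity. The proof deletes one orthant at a time, in analogy with the sparsification of DNF formulas [13]. The cost of a deletion is controlled by a Gaussian version of the classical $O(\sqrt s)$ bound on the total influence of a monotone function; see [7].

**Lemma 5.** *Under (6), there is a deterministic finite class $\mathcal V\subseteq\mathcal U$ with $\operatorname{Rad}(\mathcal V)\le Cr/s$ and the following property. Every union $U$ of at most $snr$ orthants contains some $V\in\mathcal V$ with $\gamma(U\setminus V)\le Cr(\log s)/s$.*

*Proof.* Let $N=\lceil nr/s^5\rceil$. Since $nr\ge2^{s-1}\ge s^5$, we have $N\le2nr/s^5$. Fix $U$. The sets $U^-$ and $D=D(U)$ stay fixed throughout. Discard the corners that lie in $U^-$. The others lie in $D$, and their orthants together with $U^-$ make up $U$.

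*Step 1: deleting one corner.* Suppose that $k>N$ corners $a_1,\dots,a_k$ remain, and let $G=\bigcup_jO(a_j)$. Deleting $a_j$ removes from $U^-\cup G$ exactly the set

$$E_j=O(a_j)\setminus\Big(U^-\cup\bigcup_{l\ne j}O(a_l)\Big).$$

We claim that

$$\min_j\gamma(E_j)\le\frac{Cr}{sk}.\tag{8}$$

The $E_j$ are disjoint subsets of $D$. So at least $k/2$ of them satisfy $\gamma(E_j)\le2\gamma(D)/k\le Cs^5/n\le2^s/n$. Call these sets *light*.

For $z\in E_j$, put $\delta_i(z)=z_i-a_{j,i}$. If $\delta_i(z)<t$, then $z-te_i\notin G$. Indeed, this point is outside $O(a_j)$, and any other orthant containing it would contain $z$. For $0<t\le1$, the Cauchy–Schwarz inequality gives

$$\sum_{i=1}^s\gamma\{z\in G:z-te_i\notin G\}=\operatorname{Cov}\Big(1_G(Z),\sum_{i=1}^s\big(1-e^{-t\langle Z,e_i\rangle-t^2/2}\big)\Big)\le\tfrac12\sqrt{s(e^{t^2}-1)}\le t\sqrt s.$$

In this proof let $h=e^8n^{-1/s}$, which is at most $1$ by (6). Integrating against $dt/t$ over $(0,h)$ yields

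$$\int_{\bigcup_jE_j}\sum_i\log_+\frac h{\delta_i(z)}\,d\gamma(z)\le h\sqrt s,$$

where $\log_+=\max\{\log,0\}$. Call $z\in\bigcup_jE_j$ *exceptional* if $\sum_i\log_+(h/\delta_i(z))>s$ or $|z|^2>4s$. By Markov's inequality, the first condition holds on a set of measure at most $h/\sqrt s=e^8r/s$. Since $d\gamma/d\gamma_2=2^{s/2}e^{-|z|^2/4}$, the second holds on a set of measure at most $(\sqrt2/e)^s\gamma_2(D)$. So the exceptional points have total measure at most $Cr/s$.

Suppose $z\in E_j$ is not exceptional. The box $\{z-t:0\le t_i\le\min(\delta_i(z),h)\}$ lies in $E_j$, because $E_j$ is $O(a_j)$ minus an upper set. The box has volume at least $(h/e)^s$, and its points have norm at most $3\sqrt s$. Hence

$$\gamma(E_j)\ge(h/e)^s(2\pi)^{-s/2}e^{-9s/2}=\big(e^{5/2}/\sqrt{2\pi}\big)^s/n>2^s/n.$$

So the light sets consist entirely of exceptional points, which proves (8).

*Step 2: iterating and rounding.* Delete corners using (8) until at most $N$ remain. Call the resulting set $U'=U^-\cup G$. Then

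$$\gamma(U\setminus U')\le\frac{Cr}s\sum_{N<k\le snr}\frac1k\le\frac{Cr\log s}s.$$

The grid with $sm$ intervals per axis refines the grid with $m$. Let $V=(U')^-_{sm}$. By Lemma 1(a), $\gamma(U'\setminus V)\le Cr/s$. Define $\mathcal V$ as the class of all sets $V$ obtained in this way.

*Step 3: counting.* The set $V$ is the union of $U^-$ and the orthants at the remaining corners, each rounded up to the finer grid. An orthant is dropped if a coordinate of its corner exceeds the last cut point. The corners lie in $D$, and each cell of $D$ gives at most $(s+1)^s$ rounded corners. Given $(U^-,U^+)$, there are thus at most $M=sm^{s-1}(s+1)^s$ candidates, of which at most $N$ are used.

By (4), $M/N\le s^6(s+1)^s$. The logarithm of the number of pairs $(U^-,V)$ is therefore at most

$$m^{s-1}\log16+N\log\big(e(1+M/N)\big)\le C2^{-s}nr+CNs\log s\le Cnr/s^3.$$

Split $V$ into $U^-$ and $V\setminus U^-\subseteq D$. Lemma 2 handles the first part, and (F1) with $\tau=Cr$ handles the second. This gives $\operatorname{Rad}(\mathcal V)\le C2^{-s/2}r+Cr/s^{3/2}$. ∎

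We can now sharpen (5).

**Proposition 1.** *Let $s\ge3$, $\eta\in(0,1]$ and $u\ge1$. With probability at least $1-e^{-u}$,*

$$P_n\ell_{\hat f_B}\le0\quad\Longrightarrow\quad\|\hat f_B-f\|_2^2\le(1+\eta+Cs^{-1/3})w+\frac{Cu}{\eta n}.$$

*Proof.* The squared error is at most $1$, and $\min\{1,r\}\le Cw$. So (5) suffices if $s<s_0$ or $u>nr$. If $s\ge s_0$ and $r>\log s$, then $w\ge1-C/s$ and the claim is trivial. Assume therefore (6) and $u\le nr$. By rescaling $\eta$ and $u$, it is enough to treat $\eta\le1/2$, with $C\eta$ in place of $\eta$ in the first term and with failure probability $3e^{-u}$.

Let $U_t=\{\hat f_B>t\}$. This is the union of the orthants at its minimal points, which are sample points. Almost surely every sample point is interior to its cell, so the minimal points of $U_t$ lie in $D(U_t)$. By (F1) and (4), with probability at least $1-e^{-u}$, every border contains at most $Cnr\le snr$ sample points.

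On this event, Lemma 5 gives $V_t\in\mathcal V$, chosen as a function of $U_t$, such that

$$V_t\subseteq U_t,\qquad\gamma(U_t\setminus V_t)<\delta:=Cr(\log s)/s.$$

Note that $\delta\le C\alpha w$. Put $g=\int_0^11_{V_t}\,dt$. Then $g\le\hat f_B$ and $P(\hat f_B-g)\le\delta$, so

$$P\ell_{\hat f_B}\le P\ell_g+2\delta.\tag{9}$$

Consider the deterministic class of sets $U\setminus V$ with $U\in\mathcal U$, $V\in\mathcal V$, $V\subseteq U$ and $\gamma(U\setminus V)<\delta$. By Lemmas 4 and 5, the expected supremum of $P_n-P$ over this class is at most $(1+C\alpha)w$. Apply (F2) with $\tau=\delta$, and use $\sqrt{2\delta u/n}\le\delta+u/n$. With probability at least $1-e^{-u}$, every set in the class satisfies

$$P_n(U\setminus V)\le\Lambda:=(1+\eta+C\alpha)w+\frac{Cu}{\eta n}.$$

For every $z$ and every $y\in[0,1]$,

$$(y-g(z))^2-(y-\hat f_B(z))^2\le\int_{g(z)}^{\hat f_B(z)}2(1-t)\,dt\le\int_0^12(1-t)\,1_{U_t\setminus V_t}(z)\,dt.$$

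The second inequality holds because $\{t:z\in U_t\setminus V_t\}$ is a subset of $[0,\hat f_B(z))$ of measure $\hat f_B(z)-g(z)$, and $1-t$ is decreasing. Averaging over the sample gives $P_n\ell_g\le P_n\ell_{\hat f_B}+\Lambda\le\Lambda$.

Finally, apply Lemma 3 to $\mathcal V$, using (4) to bound $n^{-1/2}$. Outside a third event of probability at most $e^{-u}$,

$$(1-\eta)P\ell_g\le\Lambda+Cr/s+Cu/(\eta n).$$

Combining this with (9) completes the proof. ∎

**Proof of Theorem 1.** The values $f(X_i)$ are feasible in (3) for $B=A$. So every optimal support $\hat A$ satisfies $P_n\ell_{\hat f_{\hat A}}\le0$. Apply Proposition 1 to each $B$, with $u+\log\binom ds$ in place of $u$, and take a union bound. For $s\le2$, use the corresponding version of (5). ∎

### A.3 Lower bounds

**Proof of Theorem 2(a).** Let $A=[s]$, and use the Gaussian coordinates $z\in\mathbb R^s$ on $A$. Keep $\alpha=s^{-1/3}$ and $b=\log s$, and put $T(z)=s^{-1/2}\sum_kz_k$. For a number $0<a\le b$ chosen below, define

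$$f(z)=1\{T(z)\ge-a\ \text{ or }\ \max_kz_k>b\}.$$

For noiseless data, (3) with $B=A$ has value zero. So $A$ is an optimal support, and $F_i^A=Y_i$.

Fix $z$ with $|T(z)|\le a$ and $\max_kz_k\le b$, and let $h=2a/\sqrt s$. Then $f(z)=1$. Any point below $z$ with label $1$ has $T\ge-a$. It therefore has the form $z-t$ with $t\succeq0$ and $\sum_kt_k\le sh$. If the sample contains no such point, then $\hat f_A(z)=0$. Hence

$$\mathbb P(\hat f_A(z)\ne0)\le n\int_{[0,\infty)^s}\varphi(z-t)\,e^{s-\sum_kt_k/h}\,dt.\tag{10}$$

By (2), $n(eh)^s(2\pi)^{-s/2}=(2a\sqrt e/\theta)^s$.

Write $Z=T(Z)\mathbf 1/\sqrt s+Z^\perp$, where $T(Z)$ is standard normal and independent of $Z^\perp$. Since $a\le\sqrt s$, both conditions on $z$ hold when $|T|\le a$ and $\max_kz_k^\perp\le b-1$.

*Bounded $s$.* Take $a=\min\{\theta/10,1\}$. Since $\varphi\le(2\pi)^{-s/2}$, the right side of (10) is at most $(\sqrt e/5)^s\le1/2$. The risk is therefore at least

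$$\tfrac12\big(2\Phi(a)-1\big)\,\mathbb P\big(\max_kZ_k^\perp\le b-1\big).$$

The last probability is positive because $b>1$. This gives $cw$ for $s$ below any fixed constant.

*Large $s$.* Take $a=\min\{e^{-\alpha}\theta/2,\,b\}$. Then $hz_k\le hb\le1/2$. Use $\varphi(z-t)\le\varphi(z)e^{\langle z,t\rangle}$, and $(1-x)^{-1}\le e^{x+x^2}$ for $x\le1/2$. The right side of (10) is then at most

$$n(eh)^s\varphi(z)\prod_k\frac1{1-hz_k}\le\Big(\frac{2a\sqrt e}\theta\Big)^s\exp\big\{-(\tfrac12-h^2)|z|^2+2a^2\big\}.$$

If $|z|^2\ge(1-\alpha)s$, this is at most

$$(2a/\theta)^se^{\alpha s/2+6a^2}\le e^{-\alpha s/2+6b^2}\le C/s.$$

By Chebyshev's inequality and a Gaussian tail bound, with probability at least $1-C\alpha$ we have both $|Z^\perp|^2\ge(1-\alpha)s$ and $\max_kZ_k^\perp\le b-1$. This event is independent of $T(Z)$. So the risk is at least $(1-C\alpha)(2\Phi(a)-1)$. Finally,

$$2\Phi(a)-1\ge\min\{e^{-\alpha}w,\,1-C/s\}\ge(1-C\alpha)w.$$

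*Uniqueness.* Now write $z_l=\Phi^{-1}(x_l)$ for all $l\in[d]$. Let $B\ne A$, and choose $k\in A\setminus B$. Consider two kinds of points:

- points with $z_k>b$ and $z_l\le-2$ for all $l\in B$, which have label $1$;
- points with $-2<z_l<-1$ for all $l\in A\cup B$, which have label $0$.

Each kind has probability at least $c^s$. A point of the first kind precedes a point of the second kind in $\preceq_B$. If both occur, then (3) has positive value for $B$. A union bound over $B$ completes the proof. ∎

**Proof of Theorem 2(b).** Let $k=s-1$. A uniform $k$-subset of $\{2,\dots,d\}$ meets a given one in more than $k/2$ elements with probability at most $2^k(k/(d-1))^{k/2}$. Greedy selection therefore gives a family $\mathcal A$ of $k$-subsets, with pairwise intersections of size at most $k/2$, such that

$$|\mathcal A|\ge(d/(4s))^{s/3}\ge16.$$

In particular, $\log|\mathcal A|\ge c\log\binom ds$. Let $\tau=\min\{1,\log|\mathcal A|/(2n)\}$, and for $S\in\mathcal A$ define

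$$f_S(x)=1\{x_1>1-\tau\}\;1\Big\{\sum_{l\in S}\Phi^{-1}(x_l)>0\Big\}.$$

For $S\ne S'$, the two Gaussian sums have correlation at most $1/2$. Their signs differ with probability at least $1/3$, so $\|f_S-f_{S'}\|_2^2\ge\tau/3$.

Let $S$ be uniform on $\mathcal A$. The design is independent of $S$, and only labels with $X_{i,1}>1-\tau$ can be nonzero. The mutual information between $S$ and the data is thus at most $n\tau\log2$. By Fano's inequality, any guess of $S$ is wrong with probability at least $1-\frac12\log2-\frac14>\frac13$. Guessing the $f_S$ nearest to an estimator shows that its risk is at least $\tau/36$. ∎

**Proof of Corollaries 1 and 2.** Integrating the tail in Theorem 1 gives

$$R\le(1+\eta+Cs^{-1/3})w+\frac{C\big(1+\log\binom ds\big)}{\eta n}.$$

Note that $nw\ge cn^{2/3}$. Taking $\eta=1$ proves the upper bound in Corollary 1. Theorem 2 proves the lower bound when $d\ge64s$. When $d<64s$, we have $\log\binom ds\le Cs$. Also $\min\{1,s/n\}\le\min\{1,r\}$, because $r\le1$ implies $n^{1-1/s}\ge n^{1/s}\ge\sqrt s$. So Theorem 2(a) suffices in this case.

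For the first claim of Corollary 2, let $\eta\to0$ sufficiently slowly and use Theorem 2(a). In the second claim, $r\to\lambda^{-1/2}$ and $\log\binom ds\le s\sqrt n=o(c^sn)$. The support in Theorem 2(a) is therefore unique with probability tending to one, and the rule for ties does not affect the limit. ∎

### A.4 The two-stage algorithm

**Proof of Theorem 3.** Let $f_B=\mathbb E[f(X)\mid X_B]$. It is monotone in $X_B$, because the coordinates of $X$ are independent. By orthogonality,

$$\|\hat f_B-f\|_2^2=\|\hat f_B-f_B\|_2^2+\|f_B-f\|_2^2.\tag{11}$$

Put $L=(\log d+u)/n$. We may assume $s\sqrt L\le1$, since otherwise the claim is trivial.

Apply Proposition 1 to the pair $(X_B,Y)$, whose regression function is $f_B$. Its hypothesis holds because $f_B$ is feasible in (3). Take $\eta=s^{-1/3}$ and a union bound over $B$. With probability at least $1-e^{-u}/2$, every $B$ satisfies

$$\|\hat f_B-f_B\|_2^2\le(1+Cs^{-1/3})w+Cs^{4/3}L\le(1+Cs^{-1/3})w+Cs\sqrt L.$$

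For the second term of (11), let $\chi$ be uniform on $[0,1]$. For $a\in[0,1]$,

$$\operatorname{Var}(1\{\chi>a\})=a(1-a)=2\operatorname{Cov}(1\{\chi>a\},\chi).$$

A nondecreasing $g:[0,1]\to[0,1]$ is almost everywhere an average of such indicators. By convexity, $\operatorname{Var}g(\chi)\le2\operatorname{Cov}(g(\chi),\chi)$.

Let $c_k=\mathbb E\hat c_k=\operatorname{Cov}(f(X),X_k)$, which vanishes for $k\notin A$. The Efron–Stein inequality, applied conditionally on $X_B$, gives

$$\|f_B-f\|_2^2\le\sum_{k\in A\setminus B}\mathbb E\operatorname{Var}\big(f(X)\mid X_{[d]\setminus\{k\}}\big)\le2\sum_{k\in A\setminus B}c_k.$$

By Hoeffding's inequality, $\max_k|\hat c_k-c_k|\le C\sqrt L$ with probability at least $1-e^{-u}/2$. If $k\in A\setminus\tilde A$, there is some $l\in\tilde A\setminus A$, and it satisfies $\hat c_k\le\hat c_l$ and $c_l=0$. Hence $c_k\le C\sqrt L$. It follows that $\|f_{\tilde A}-f\|_2^2\le Cs\sqrt L$, and (11) completes the proof. ∎

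## B Proofs for the Noisy Input Model

**Proof of Theorem 4.** Fix $B$. For $U\in\mathcal U$, the misclassification loss is $Y+(1-2Y)1_U(Z)$. After symmetrization, the signs $1-2Y_i$ are absorbed into the $\varepsilon_i$. By Lemma 2, the expected uniform deviation of the empirical loss from its mean is at most $2\operatorname{Rad}(\mathcal U)+n^{-1/2}\le Cr$.

Apply McDiarmid's inequality with a union bound over $B$, and Hoeffding's inequality to the single classifier $f$. With probability at least $1-e^{-u}$, all these empirical losses are within

$$Cr+C\sqrt{\frac{\log\binom ds+u}n}$$

of their means. The classifier $\hat f_n$ is one of those considered, and its empirical loss is at most that of $f$. The theorem follows. ∎
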